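\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Near-exact evaluation of integer Chebyshev series on intervals,
in time quasi-linear in the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ledoux and Moroz enclose the values of a Chebyshev series of degree $n$ on an
interval with $O(n)$ arithmetic operations. Their radius can exceed that of the
true range by a factor exponential in $\sqrt n$. We remove this overestimation
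when the coefficients are integers of $\tau\le n$ bits. After a deterministic
preprocessing in $\Ot(n\tau\ell^4)$ bit operations, every subinterval of
$[-1,1]$ whose center and radius are multiples of $2^{-\ell}$ is handled in
$\ell^2\log^{O(1)}(n\ell)$ bit operations. The enclosure is given as an offset
from the value at the center, and its radius is at most $1+2^{-\ell}$ times the
smallest possible one. No assumption on conditioning is needed. As an
application, we isolate the roots in $[-1,1]$ of such a series in
$\Ot(n\tau\log^4(1/\delta))$ bit operations, provided that no disk of radius
$\delta\le\frac12$ centered on $[-1,1]$ contains two roots, counted with
multiplicity.
\end{abstract}

\section{Introduction}

The usual way to evaluate a polynomial written in the Chebyshev basis,
\begin{equation}\label{eq:p}
  p(x)=\sum_{k=0}^n a_kT_k(x),
\end{equation}
is the recurrence of Clenshaw~\cite{Cle}. Starting from $u_{n+1}=u_{n+2}=0$, it
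computes
\begin{equation}\label{eq:clenshaw}
  u_k(x)=2xu_{k+1}(x)-u_{k+2}(x)+a_k \qquad (n\ge k\ge1)
\end{equation}
and returns $p(x)=xu_1(x)-u_2(x)+a_0$.

Certified computations need an interval that contains the range $p(I)$, where
$I=\Ball(a,r)=[a-r,a+r]$ lies in $[-1,1]$. Interval arithmetic applied to
Equation~\eqref{eq:clenshaw} gives widths exponential in $n$. Ledoux and
Moroz~\cite{LM} avoid this growth with two algorithms that use $O(n)$ arithmetic
operations. The better one, derived from the error analysis of
Elliott~\cite{Ell}, returns the radius
\begin{equation}\label{eq:lm}
  e=r|u_1(a)|+2r\sum_{k=2}^n|u_k(a)|
\end{equation}
plus rounding terms. They deduce that $e<3Mnr$ if $M$ bounds the $|u_k(a)|$ and
each rounding error is below $Mr$.

The smallest possible radius is $\rad p(I)=\frac12(\max_Ip-\min_Ip)$.
Example~\ref{ex:flat}, which uses the pigeonhole argument of Bloch and
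P\'olya~\cite{BP}, shows how far Equation~\eqref{eq:lm} can be from it.
Throughout the paper, $\log$ is the logarithm in base~$2$.

\begin{example}\label{ex:flat}
Let $n$ be a large power of two and $\mu=\lfloor\sqrt{n/\log n}\rfloor$. The
relation $T_k^{(j+2)}(0)=(j^2-k^2)T_k^{(j)}(0)$ shows that $T_k^{(j)}(0)$ is an
integer of modulus at most $n^j$ for $k\le n$. For the $2^{n+1}$ polynomials
with all $a_k\in\{0,1\}$, the vector $(p^{(j)}(0))_{j<\mu}$ therefore takes at
most $\prod_{j<\mu}n^{j+2}\le2^n$ values. By subtraction we get $p\ne0$, with
all $a_k\in\{-1,0,1\}$, that vanishes to order at least $\mu$ at $0$. On
$I=\Ball(0,1/n)$,
\[
  |p(x)|\le(n+1)\sum_{j\ge\mu}\frac1{j!}\le2^{-\Omega(\sqrt{n\log n})}.
\]
The radius~\eqref{eq:lm} is at least $1/n$, because $|u_k|=1$ for $k=\deg p$.
\end{example}

Other enclosures with linear cost are due to Hashemi~\cite{Has} and to Aurentz
and Hashemi~\cite{AH}. They reduce the wrapping effect, but they come with no
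bound in terms of $\rad p(I)$. The range functions of Hormann, Yap and
Zhang~\cite{HYZ} have any prescribed order of convergence as $r\to0$, which does
not bound the ratio $e/\rad p(I)$ uniformly. The closest results on bit
complexity are the piecewise approximations of Moroz~\cite{Mor} and of Imbach and
Moroz~\cite{IM}. Through the substitution $x=(z+z^{-1})/2$, they approximate $p$
with error $2^{-d}\sum|a_k|$ in $\Ot(n(\tau+d))$ bit operations for $\tau$-bit
coefficients. In Example~\ref{ex:flat}, resolving the range requires
$d=\Omega(\sqrt{n\log n})$, so this cost bound is at least $n^{3/2}$. To our
knowledge, no worst-case bit complexity quasi-linear in $n$ was known, even for
a single interval and a constant ratio $e/\rad p(I)$.

Our main result is Theorem~\ref{thm:main}. Assume that the $a_k$ are integers of
$\tau\le n$ bits; fixed-point coefficients reduce to this case by scaling. We
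build a data structure in $\Ot(n\tau\ell^4)$ bit operations. Given any
$I=\Ball(a,r)\subset[-1,1]$ with $a,r\in2^{-\ell}\mathbb Z$ and $r>0$, it returns
in $\ell^2\log^{O(1)}(n\ell)$ bit operations two numbers $u$ and $e$ such that
\[
  p(I)\subset\Ball(p(a)+u,\,e)
  \qquad\text{and}\qquad
  e\le(1+2^{-\ell})\rad p(I).
\]
It also returns an approximation of $p(a)$. Thus no enclosure method can improve
our radius by more than the factor $1+2^{-\ell}$ on any such input. When $\tau$
and $\ell$ are polylogarithmic in $n$, the preprocessing costs as much as a
polylogarithmic number of runs of the algorithms of~\cite{LM}, and the cost per
interval drops from linear to polylogarithmic. For large $\ell$, the factor
$\ell^4$ makes the preprocessing more expensive than that. Our bounds are
asymptotic, and we report no implementation.

The main tool is Corollary~\ref{cor:local}. It computes selected pieces of an
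approximation like that of~\cite{Mor} at high precision, without paying for this
precision on all $n$ coefficients. This suffices because an integer polynomial
can be very small only on a small set. In Section~\ref{sec:roots} we use
Theorem~\ref{thm:main} in the subdivision solver of~\cite{LM} and bound the
complexity of the resulting Algorithm~\ref{alg:roots}.

Several ideas come from earlier work. Filtering and downsampling in stages is
standard in signal processing~\cite{CR}. Kinoshita and Li~\cite{KL} compose power
series by a similar process, in which one degree is halved while another one
doubles. Feeding rounding errors back through a filter is the principle of
sigma-delta quantization~\cite{Gun}. Lower bounds on arcs for polynomials with
restricted coefficients were studied by Borwein and Erd\'elyi~\cite{BE}. We
factor local approximations as in~\cite{Mor}, and we control subdivision by sums
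of inverse distances to the roots as in~\cite{BK}. The new step is
Algorithm~\ref{alg:exp}, which builds exponentially selective filters with short
coefficients, in time quasi-linear in their size.

\section{Evaluation on intervals with a nearly optimal radius}

We count bit operations on a random access machine. The notation $\Ot$ hides
factors polynomial in the logarithms of the parameters of the statement,
including $n$. We write $\GG=\mathbb Z[\ii]$ for the Gaussian integers,
$\|f\|_1$ for the sum of the moduli of the Taylor coefficients of $f$ at $0$, and
$\|f\|_J$ for the maximum of $|f|$ on $J$. We use four known results.
\begin{description}
\item[(T1)] Polynomials of degree $d$ with $b$-bit fixed-point coefficients can be
multiplied in $\Ot(db)$ bit operations, and shifted by $1$ in $\Ot(d(d+b))$. A
discrete Fourier transform of length $d$, with entries bounded by $2^b$, can be
computed with error $2^{-b}$ in $\Ot(db)$~\cite{Sch}. The number $\pi$ and the
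elementary functions can be computed to $b$ bits in $\Ot(b)$~\cite{Bre}.

\item[(T2)] A polynomial $f$ of degree at most $d$ with $\|f\|_1\le2^b$ can be
evaluated with error $2^{-b}$ at $d$ points of the unit disk in $\Ot(d(d+b))$ bit
operations, reading $\Ot(d+b)$ bits of each point
(\cite{Kir}, \cite[Theorem~9]{KS}).

\item[(T3)] Let $f$ have degree $d$, leading coefficient $c$ and all its roots in
the unit disk, and let $b\ge d\log d$. Numbers $\zeta_1,\dots,\zeta_d$ such that
$\|f-c\prod_k(z-\zeta_k)\|_1\le2^{-b}\|f\|_1$ can be computed in $\Ot(db)$ bit
operations~\cite[Theorem~2.1.1]{Pan}.

\item[(T4)] Let $f$ be a complex polynomial of degree at most $d$, and let $J$ be
an interval of radius $r$. Markov's inequality states that
$\|f'\|_J\le d^2\|f\|_J/r$. Iterating it in Taylor's formula gives, for $x\in J$
and $\zeta\in\mathbb C$,
\[
  |f(\zeta)-f(x)|\le\bigl(\exp(d^2|\zeta-x|/r)-1\bigr)\|f\|_J .
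\]
\end{description}

\subsection{Rounding with a multiplicative error}

Our filters are power series $\ee^g$ that are extremely small at certain points.
Rounding their coefficients independently would destroy this property, so we
need a rounding error that is a small multiple of $\ee^g$.

Algorithm~\ref{alg:exp} proceeds by repeated squaring. Besides the current
approximation $F$, it maintains a multiple $G$ of the current exponential that
has coefficients in $\GG$. Each of the two polynomials is used to round the other.
For an integer $L$, let $\mathcal D$ be the set of elements of $2^{-L}\GG$ whose
real and imaginary parts lie in $[0,1)$. The coefficient of $z^j$ in $f$ is
written $[z^j]f$.

\begin{algorithm}[t]
\caption{Exponential with short coefficients (products are taken modulo $z^D$)}
\label{alg:exp}
\begin{algorithmic}
\Function{RoundedExp}{$g$, $D$, $K$, $L$}
  \State $F\gets1+2^{-K}g \bmod z^D$, with coefficients rounded to the nearest
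  point of $2^{-L}\GG$
  \State $G\gets1$
  \For{$k$ in $0,\dots,K-1$}
    \State $S\gets G^2$, \quad $V\gets1$, \quad $W\gets0$, \quad $Z\gets0$
    \State \(\triangleright\) \emph{Remove the extra fractional bits of $F^2$}
    \For{$j$ in $1,\dots,D-1$}
      \State set $[z^j]W\in2^{-L}\mathcal D$ so that $[z^j](F^2+SW)\in2^{-L}\GG$
    \EndFor
    \State $F\gets F^2+SW$
    \State \(\triangleright\) \emph{Compute a new integral multiple}
    \For{$j$ in $1,\dots,D-1$}
      \State set $[z^j]V\in\mathcal D$ and $[z^j]Z\in2^{-L}\mathcal D$ so that
      $[z^j](FV+SZ)\in\GG$
    \EndFor
    \State $G\gets FV+SZ$
  \EndFor
  \State \Return $F$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:exp}
Let $D\ge2$, $H\ge0$ and $\Gamma\ge1$. Let $g$ be analytic on the closed unit
disk, with $g(0)=0$, $\|g\|_1\le\Gamma$, and $\re g\le H$ on the disk. Put
\[
  K=\lceil\log(10\Gamma^2)\rceil,\qquad L=K+\lceil\log(320D^3)\rceil .
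\]
Given the first $D$ coefficients of $g$ within $2^{-L}$, Algorithm~\ref{alg:exp}
runs in $\Ot(D(H+1))$ bit operations. It returns $F\in2^{-L}\GG[z]$ of degree less
than $D$ such that
\[
  F\equiv\ee^g(1+\Delta)\pmod{z^D}
\]
for a polynomial $\Delta$ with $\|\Delta\|_1\le\frac12$.
\end{lemma}

\begin{proof}
By induction, $F\in2^{-L}\GG[z]$, $G\in\GG[z]$ and $F(0)=G(0)=1$. Hence
$[z^j](F^2+SW)$ is $[z^j]W$ plus an element of $2^{-2L}\GG$ that is already
determined. Likewise $[z^j](FV+SZ)$ is $[z^j]V+[z^j]Z$ plus such an element. The
required choices therefore exist, and they are read off the binary expansion of
the opposite of that element.

We work in $\mathbb C[z]/(z^D)$, where the norm $\|\cdot\|_1$ of the reduced
representative is submultiplicative. Let $E_k=\exp(2^{k-K}g)$, which is
invertible. Write the values of $F$ and $G$ after $k$ iterations as
$E_k(1+\Delta_k)$ and $E_kU_k$. Since $E_{k+1}=E_k^2$,
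\begin{equation}\label{eq:invariant}
  1+\Delta_{k+1}=(1+\Delta_k)^2+U_k^2W,
  \qquad
  U_{k+1}=(1+\Delta_{k+1})V+U_k^2Z .
\end{equation}
Moreover $\|V\|_1\le2D$ and $\|W\|_1,\|Z\|_1\le2D2^{-L}$.

Put $\delta_k=\|\Delta_k\|_1$, $\gamma=2^{-K}\Gamma\le\frac1{10}$ and
$\beta=32D^32^{-L}\le2^{-K}/10$. The initial coefficients of $F$ are within
$2^{-L}$ of those of $1+2^{-K}g$, so
\[
  \delta_0\le\ee^{\gamma}(\gamma^2+D2^{-L})\le2\gamma^2+\beta .
\]
It follows that $2^K(\delta_0+\beta)\le\frac25$. We claim that for $0\le k\le K$,
\[
  \|U_k\|_1\le4D
  \qquad\text{and}\qquad
  1+\delta_k\le(1+\delta_0)^{2^k}(1+\beta)^{2^k-1}\le\ee^{2/5}<\tfrac32 .
\]
This holds for $k=0$ because $\|U_0\|_1\le\ee^\gamma$. If it holds for some
$k<K$, then $U_k^2W$ and $U_k^2Z$ have norm at most $\beta$.
Equation~\eqref{eq:invariant} gives first
$1+\delta_{k+1}\le(1+\delta_k)^2(1+\beta)$, and then
$\|U_{k+1}\|_1\le3D+\beta\le4D$. This proves the claim, and we take
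$\Delta=\Delta_K$.

By Cauchy's inequality, the coefficients of $E_k$ have modulus at most $\ee^H$.
Those of $F$ and $G$ thus have modulus at most $4D\ee^H$, and all the numbers
computed have $O(H+L)$ bits. Each inner loop is an online
convolution~\cite{vdH}: we treat the first half of the indices recursively, add
their contribution to the second half with $O(1)$ polynomial products, and then
treat the second half recursively. By (T1) a loop costs $\Ot(D(H+L))$, and there
are $2K$ loops. \qed
\end{proof}

\subsection{High precision at selected points}

Let $\mathcal W=\{w\in\mathbb C:|w+1|\le\frac12\}$. For a power of two $N$, an
integer $j$ and $w\in\mathbb C$, define
\[
  z_N(j,w)=\exp\bigl((w+2\pi\ii j)/N\bigr),
  \qquad\text{so that}\qquad z_N(j,w)^2=z_{N/2}(j,w).
\]
For $w\in\mathcal W$ we have $|z_N(j,w)|\le\ee^{-1/(2N)}$. The next lemma gives a
filter that separates such points from their opposites. The length of its
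coefficients depends on the density $|B|/N$ of the selected indices.

\begin{lemma}\label{lem:filter}
Let $N\ge8$, let $\kappa\ge5\ln(24N)$ be an integer, and let $B$ be a nonempty
subset of $N/4$ consecutive integers. In $\Ot(\kappa N+\kappa^2|B|)$ bit
operations we can compute a polynomial $F$ of degree less than $2\kappa N$, with
fixed-point coefficients of $O(\kappa|B|/N+\log(\kappa N))$ bits, that has the
following property. The polynomial $\widehat F=\ee^{-\kappa|B|/N}F$ satisfies
\[
  \|\widehat F\|_1\le3\kappa N,\qquad
  |\widehat F(z)|\ge\tfrac14\ee^{-5\kappa/(4N)},\qquad
  |\widehat F(-z)|\le2\ee^{-4\kappa/5}
\]
for all $z=z_N(j,w)$ with $j\in B$ and $w\in\mathcal W$.
\end{lemma}

\begin{proof}
Consider
\[
  h(z)=\frac1N\sum_{l\in B}\frac{1+v_l(z)}{1-v_l(z)},
  \qquad v_l(z)=-z\exp\bigl(-(1+2\pi\ii l)/N\bigr),
\]
and let $\eta=h(0)=|B|/N\le\frac14$. On the closed unit disk, the term of index
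$l$ has real part $(1-|v_l|^2)/|1-v_l|^2\ge0$.

Let $z=z_N(j,w)$ as in the statement. The argument of $-v_l(z)$ is at most
$(\frac12+2\pi(\frac N4-1))/N<\frac\pi2$ in absolute value, so $|1-v_l(z)|\ge1$.
Also $1-|v_l(z)|^2\le2\re(1-w)/N\le5/N$. At the point $-z$, the term of index $j$
equals $\coth\xi$ with $\xi=(1-w)/(2N)$, and
\[
  \re\coth\xi=\sum_{k\in\mathbb Z}\re\frac1{\xi-\ii\pi k}\ge\re\frac1\xi
  \ge\frac{4N}5 .
\]
Therefore
\begin{equation}\label{eq:h}
  \re h(z)\le\frac5{4N}\qquad\text{and}\qquad\re h(-z)\ge\frac45 .
\end{equation}

For $k\ge1$, the coefficient of degree $k$ of $h$ is
$\frac2N(-1)^k\ee^{-k/N}\sum_{l\in B}\ee^{-2\pi\ii kl/N}$. These sums are given by
one Fourier transform of length $N$. The formula also shows that
$g=\kappa(\eta-h)$ satisfies $\|g\|_1\le\kappa N$. We apply Lemma~\ref{lem:exp}
to $g$ with $H=\kappa\eta$, $\Gamma=\kappa N$ and $D=2\kappa N$. This gives $F$
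with the stated size and cost.

The polynomial $\widehat F$ is the truncation of $\ee^{-\kappa h}(1+\Delta)$. This
function is bounded by $\frac32$ on the unit disk, hence so are its Taylor
coefficients, and $\|\widehat F\|_1\le3\kappa N$. At $\pm z$ the truncation error
is at most
\[
  \frac32\,\frac{|z|^D}{1-|z|}\le6N\ee^{-\kappa}\le\frac14\ee^{-4\kappa/5}.
\]
We conclude with Equation~\eqref{eq:h} and $\frac12\le|1+\Delta(\pm z)|\le\frac32$.
\qed
\end{proof}

Fix a power of two $R\ge4$ and a set $\mathcal J\subset\{0,\dots,R-1\}$. For
$N=R,R/2,\dots,4$, an \emph{$N$-block} is a nonempty set of the form
$\mathcal J\cap[kN/4,(k+1)N/4)$ with $k\in\mathbb Z$. In particular, $4$-blocks are
singletons. To evaluate a polynomial $P$, we call
$\textsc{Decimate}(P,1,R,B)$ from Algorithm~\ref{alg:decimate} for each $R$-block
$B$. The second polynomial records the gain of the filters, which is divided out
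at the end.

\begin{algorithm}[t]
\caption{Evaluation by filtering and decimation}
\label{alg:decimate}
\begin{algorithmic}
\Function{Decimate}{$X$, $Y$, $N$, $B$}
  \If{$N=4$}
    \State let $B=\{j\}$
    \State \texttt{output} approximations of $X(z)/Y(z)$ at $z=z_4(j,w_q)$ for
    $1\le q\le Q$
  \Else
    \State $F\gets$ the filter of Lemma~\ref{lem:filter} for $N$, $\kappa$, $B$
    \State \(\triangleright\) \emph{The next two lines are computed exactly}
    \State $X^+(z^2)\gets F(z)X(z)+F(-z)X(-z)$
    \State $Y^+(z^2)\gets F(z)Y(z)+F(-z)Y(-z)$
    \For{each $(N/2)$-block $B'\subset B$}
      \State \Call{Decimate}{$X^+$, $Y^+$, $N/2$, $B'$}
    \EndFor
  \EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:decimate}
There is an absolute constant $C_0$ with the following property. Let $\tau\ge1$
and $\kappa\ge\max(\tau,C_0\log^2R)$ be integers. Let $P\in\GG[z]$ satisfy
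$\deg P\le\kappa R$ and $\|P\|_1\le2^\tau$. Let $w_1,\dots,w_Q\in\mathcal W$, with
$Q\le\kappa$, be each computable to $b$ bits in $\Ot(b)$ bit operations. Then
Algorithm~\ref{alg:decimate} gives all the values $P(z_R(j,w_q))$, for
$j\in\mathcal J$ and $1\le q\le Q$, with error at most $2^\tau\ee^{-\kappa/3}$, in
$\Ot(\kappa R\tau+\kappa^2|\mathcal J|)$ bit operations.
\end{proposition}

\begin{proof}
We first bound the error. Fix $j$ and $w=w_q$, and follow the calls whose block
contains $j$. Let $\nu=\log R-2$. For $0\le k\le\nu$, let $X_k$ and $Y_k$ be the
polynomials of the call with $N=N_k=R/2^k$, and let $z_k=z_{N_k}(j,w)$. For the
analysis we replace each filter $F_k$ by $\widehat F_k$. This does not change
$X_\nu/Y_\nu$, and it can only decrease $|Y_\nu|$.

Put $\Pi_k=\prod_{l<k}\widehat F_l(z_l)$. Since $\sum_{l<\nu}1/N_l\le\frac14$,
Lemma~\ref{lem:filter} gives
\[
  |\Pi_k|\ge4^{-\nu}\ee^{-5\kappa/16}
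  \qquad\text{and}\qquad
  \|X_k\|_1\le(6\kappa R)^k\|X_0\|_1 .
\]
As $z_{k+1}=z_k^2$, we have
\[
  \frac{X_{k+1}(z_{k+1})}{\Pi_{k+1}}-\frac{X_k(z_k)}{\Pi_k}
  =\frac{\widehat F_k(-z_k)X_k(-z_k)}{\Pi_{k+1}} .
\]
We sum over $k$ and use $\frac45-\frac5{16}=\frac{39}{80}>\frac13$. If $C_0$ is
large enough, we get
\[
  \left|\frac{X_\nu(z_\nu)}{\Pi_\nu}-X_0(z_0)\right|
  \le2\nu(24\kappa R)^\nu\ee^{-39\kappa/80}\|X_0\|_1
  \le\tfrac18\ee^{-\kappa/3}\|X_0\|_1 .
\]
The same bound holds with $Y$ in place of $X$. Since $X_0=P$ and $Y_0=1$, the
quotient $X_\nu(z_\nu)/Y_\nu(z_\nu)$ is within $2^{\tau-1}\ee^{-\kappa/3}$ of
$P(z_0)$. Moreover $|Y_\nu(z_\nu)|\ge|\Pi_\nu|/2\ge\ee^{-\kappa}$. It thus suffices
to evaluate the numerator and the denominator with absolute error $2^{-O(\kappa)}$.

We now bound the cost. Each step increases the ratio of the degree to $N$ by at
most $2\kappa$. So the polynomials in a call on an $N$-block $B$ have degree
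$\Ot(\kappa N)$. Their coefficients have $\Ot(\tau+\kappa\lambda(B))$ bits, where
$\lambda(B)$ is the sum of $|B'|/N'$ over all $N'\ge N$, and $B'$ is the
$N'$-block that contains $B$. An $N'$-block contains at most $N'/N$ of the
$N$-blocks. Hence the sum of $\lambda(B)$ over all $N$-blocks is at most
$(\nu+1)|\mathcal J|/N$. There are at most $4R/N$ of these blocks, so by (T1) the
products for a given $N$ cost
\[
  \Ot\bigl(\kappa N(\tau R/N+\kappa|\mathcal J|/N)\bigr)
  =\Ot(\kappa R\tau+\kappa^2|\mathcal J|).
\]
The filters for a given $N$ cost $\Ot(\kappa R+\kappa^2|\mathcal J|)$ by
Lemma~\ref{lem:filter}. When $N=4$, both the degrees and the lengths of the
coefficients are $\Ot(\kappa)$. By (T2), each of the $|\mathcal J|$ final calls
costs $\Ot(\kappa^2)$. \qed
\end{proof}

We apply this proposition to trigonometric polynomials of the form
\begin{equation}\label{eq:phi}
  \phi(t)=\sum_{|k|\le n}c_k\ee^{2\pi\ii kt},
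  \qquad c_k\in\GG,\qquad\sum_k|c_k|\le2^\tau,\qquad\tau\ge1 .
\end{equation}

\begin{corollary}\label{cor:local}
Let $\phi$ be as in Equation~\eqref{eq:phi}, and let
$d\ge\max(\tau,n/R,\log^2R)$ be an integer. In $\Ot(dR\tau+d^2|\mathcal J|)$ bit
operations we can compute, for all $j\in\mathcal J$, a polynomial $f_j$ of degree
$O(d)$ such that
\[
  \bigl|\phi\bigl((j+y)/R\bigr)-f_j(y)\bigr|\le2^{-d}\qquad(0\le y\le1).
\]
Within this bound we can obtain both such a polynomial given by its coefficients
and such a polynomial in factored form $c\prod_k(y-\zeta_k)$.
\end{corollary}

\begin{proof}
Let $P(z)=\sum_kc_kz^{k+n}$, whose degree is at most $2dR$. Fix $j$ and define
$\Phi(v)=z^{-n}P(z)$, where $z=z_R(j,v-1)$. The function $\Phi$ is entire, and
\[
  \Phi(1+2\pi\ii y)=\phi((j+y)/R),\qquad|\Phi(v)|\le2^\tau\ee^{d(|v|+1)} .
\]
By Cauchy's inequality, its Taylor coefficients satisfy
$|b_k|\le\ee^{18d}16^{-k}$. Choose a power of two $Q=\Theta(d)$, the same for all
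$j$, such that $\sum_{k\ge Q}|b_k|8^k\le2^{-d-4}$.

Put $\varepsilon=2^{-d-5}16^{-Q}$. At the points
$v=\frac12\ee^{2\pi\ii q/Q}$ we have $v-1\in\mathcal W$ and
$|z^{-n}|\le\ee^{3d/2}$. So Proposition~\ref{prop:decimate}, with a suitable
$\kappa=O(d)$, gives the values of $\Phi$ at these points within $\varepsilon$.
An inverse Fourier transform then gives numbers $\tilde b_k$, for $k<Q$, such that
$2^{-k}\tilde b_k$ is within $2\varepsilon$ of
$\sum_{l\ge0}2^{-k-lQ}b_{k+lQ}$. For $|v|\le8$ it follows that
\[
  \Bigl|\Phi(v)-\sum_{k<Q}\tilde b_kv^k\Bigr|
  \le2\varepsilon16^Q+2\sum_{k\ge Q}|b_k|8^k\le3\cdot2^{-d-4}.
\]
We substitute $v=1+2\pi\ii y$, computing with $O(d)$ bits. As $|1+2\pi\ii y|<8$ on
$[0,1]$, this gives a polynomial $f$ of degree less than $Q$, with
$\|f\|_1\le2^{O(d)}$ and error at most $2^{-d-2}$.

For the factored form, consider $f(y)+2^{-d-2}y^{2Q}$. Any root with $|y|\ge1$
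satisfies $|y|^Q\le2^{d+2}\|f\|_1$, so all the roots have modulus $O(1)$. After
scaling the variable by a constant, (T3) factors this polynomial with an
additional error at most $2^{-d-1}$ on $[0,1]$. All the steps after
Proposition~\ref{prop:decimate} cost $\Ot(d^2)$ for each $j$. \qed
\end{proof}

When $R$ is of order $n/d$, the cost is $\Ot(n\tau+d^2|\mathcal J|)$. Up to
logarithmic factors, this is the size of the input plus the size of the output.

\subsection{Piecewise approximation with a relative error}

In this subsection $\phi$ is as in Equation~\eqref{eq:phi}, real-valued and not
identically zero, and $\tau=O(n)$. We fix an integer $s\ge4$ with $\log n=O(s)$.
After multiplying $n$ by a bounded factor and $\tau$ by a polylogarithmic one,
we may assume that both are powers of two and that $\log^2n\le\tau\le n/128$.

For a power of two $m$ with $\tau\le m\le n$, a \emph{cell of level $m$} is an
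interval $C=[j/R,(j+1)/R]$ with $R=n/m$ and $0\le j<R$. We write
$\phi_C(y)=\phi((j+y)/R)$. We start with a standard inequality of Remez type.

\begin{lemma}\label{lem:remez}
Let $C$ be a cell of level $m$ with $\|\phi\|_C\ge2^{-m-1}$. Then
$\|\phi_C\|_Y\ge2^{-150ms}$ for every interval $Y\subset[0,1]$ of length $2^{-s}$.
\end{lemma}

\begin{proof}
Interpolate $\phi_C$ at $Q=36m$ points of $Y$ with spacing $2^{-s}/Q$. Since
$|\phi_C^{(Q)}|\le2^\tau(2\pi m)^Q$, the interpolation error on $[0,1]$ is at most
\[
  2^\tau(2\pi m)^Q/Q!\le2^m(2\pi\ee/36)^Q\le2^{m-Q}\le2^{-m-2}.
\]
So the interpolant has modulus at least $2^{-m-2}$ somewhere on $[0,1]$. On this
interval, the sum of the moduli of the Lagrange polynomials is at most
\[
  \sum_{k<Q}\frac{(2^sQ)^{Q-1}}{k!\,(Q-1-k)!}
  =2^{(s+1)(Q-1)}\frac{Q^Q}{Q!}\le2^{(s+3)Q}.
\]
Hence $\|\phi_C\|_Y\ge2^{-m-2-36m(s+3)}\ge2^{-150ms}$. \qed
\end{proof}

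\begin{lemma}\label{lem:cells}
In $\Ot(n\tau s^2)$ bit operations we can compute a partition of $[0,1]$ into
cells $C$, of levels $m_C$, and factored polynomials $f_C$ of degree $O(m_Cs)$
with the following properties. We have $\sum_Cm_C=n$ and
$\sum_Cm_C^2=\Ot(n\tau)$. With $d_C=152m_Cs$, every interval $Y\subset[0,1]$ of
length $2^{-s}$ satisfies
\begin{equation}\label{eq:cell}
  \|\phi_C-f_C\|_{[0,1]}\le2^{-d_C}\le2^{-s-12}\|\phi_C\|_Y .
\end{equation}
\end{lemma}

\begin{proof}
We treat the levels $m=\tau,2\tau,4\tau,\dots$ in turn. Every cell of level
$\tau$ is a candidate. At level $m$ we apply Corollary~\ref{cor:local} to the set
of candidates, with $d=152ms$. For each candidate, let $f$ be the approximation
given by its coefficients. We compute $\int_0^1|f|^2$ exactly, in $\Ot(d^2)$ bit
operations. If this integral is at least $4^{-m}$, we accept the cell. Otherwise
we reject it, and the cell of level $2m$ that contains it becomes a candidate.

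An accepted cell has $\|\phi\|_C\ge2^{-m}-2^{-d}\ge2^{-m-1}$. Since $2ms\ge s+12$,
Lemma~\ref{lem:remez} gives Equation~\eqref{eq:cell} for it.

For a rejected cell, the $L^2$ norm of $\phi_C$ on $[0,1]$ is at most $2^{1-m}$.
By concavity of the logarithm, the mean of $\log|\phi|$ on the cell is at most
$1-m\le-m/2$. On the other hand, the leading coefficient of $\sum_kc_kz^{k+n}$ is
a nonzero Gaussian integer, so Jensen's formula gives $\int_0^1\log|\phi|\ge0$.
Also $\log|\phi|\le\tau$ everywhere. If $K$ cells of level $m$ are rejected, then
\[
  0\le\tau-K\cdot\frac mn\cdot\frac m2,
  \qquad\text{that is,}\qquad K\le\frac{2n\tau}{m^2}.
\]
There are therefore at most $8n\tau/m^2$ candidates of level $m>\tau$, and the
same bound holds for the $n/\tau$ cells of level $\tau$. In particular a level
with a candidate has $m^2\le8n\tau\le n^2/16$. So the process stops, and we always
have $R\ge4$, as Corollary~\ref{cor:local} requires. One level costs
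\[
  \Ot\bigl(ms\cdot(n/m)\cdot\tau+(ms)^2\cdot n\tau/m^2\bigr)=\Ot(n\tau s^2).
\]
Every chain of rejected cells ends with an accepted cell, so the accepted cells
cover $[0,1]$. We keep those that are maximal for inclusion. Their lengths
$m_C/n$ add up to $1$, and each level contributes at most $8n\tau$ to
$\sum_Cm_C^2$. \qed
\end{proof}

The degrees of the $f_C$ are still too large for fast queries, so we subdivide
further. Let $f$ be a polynomial with roots $\zeta_1,\dots,\zeta_Q$, and let $J$ be
an interval of midpoint $c$ and length $|J|$. Define
$\sigma_f(J)=|J|\sum_k1/|c-\zeta_k|$, which may be infinite. When it is finite,
\begin{equation}\label{eq:product}
  f(c+|J|v)=f(c)\prod_{k=1}^Q(1+\xi_kv),
  \qquad\xi_k=\frac{|J|}{c-\zeta_k},\qquad\sum_k|\xi_k|=\sigma_f(J).
\end{equation}
In particular $|f/f(c)-1|\le\ee^{\sigma_f(J)/2}-1$ on $J$.

\begin{lemma}\label{lem:count}
In a family of intervals of equal length with disjoint interiors, at most
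$O(Q\log(2Q))$ intervals satisfy $\sigma_f(J)>\frac18$.
\end{lemma}

\begin{proof}
Give the pair $(J,k)$ the weight $\min(1,|J|/|c-\zeta_k|)$ if
$|c-\zeta_k|\le16Q|J|$, and the weight $0$ otherwise. The roots of weight $0$
contribute at most $\frac1{16}$ to $\sigma_f(J)$. So an interval with
$\sigma_f(J)>\frac18$ has total weight more than $\frac1{16}$. The midpoints are
at least $|J|$ apart, so each root has total weight at most
$2+2\sum_{l=1}^{16Q}1/l$. \qed
\end{proof}

\begin{proposition}\label{prop:piecewise}
Under the assumptions of this subsection, we can compute in $\Ot(n\tau s^4)$ bit
operations a partition of $[0,1]$ into $\Ot(ns^2)$ intervals with $O(s)$-bit
endpoints, and a real function $\psi$ that is polynomial on each of them, such that
\begin{equation}\label{eq:relative}
  |\phi(t)-\psi(t)|\le2^{-s}\max_{|t'-t|\le2^{-s}}|\phi(t')|\qquad(0\le t\le1).
\end{equation}
On each piece, $\psi$ is either identically zero or without zeros. After the piece
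is mapped onto $[-\frac12,\frac12]$, it is a power of two, with an exponent of
$O(\log(ns))$ bits, times an integer polynomial of degree $O(s)$ with $O(s)$-bit
coefficients.
\end{proposition}

\begin{proof}
Fix a cell $C$ from Lemma~\ref{lem:cells} and write $f$, $m$, $d$ for $f_C$, $m_C$,
$d_C$. We work in the variable $y\in[0,1]$. Let $Q=\deg f=O(ms)$ and
$h=2s+3\lceil\log Q\rceil+8=O(s)$.

We bisect $[0,1]$ recursively. For each interval $J$ we compute
$\sum_k\min(1,|J|/|c-\zeta_k|)$ within $\frac1{16}$, using $O(s)$ bits of each
root. This certifies either $\sigma_f(J)\le\frac12$ or $\sigma_f(J)>\frac14$. In
the first case $J$ becomes a piece, which we call regular. In the second case we
bisect $J$, unless $|J|=2^{-h}$, in which case $J$ becomes a piece with $\psi=0$.
By Lemma~\ref{lem:count}, we visit $O(hQ\log(2Q))=\Ot(ms^2)$ intervals.

Let $y$ belong to a piece $J$. Choose an interval $Y\subset[0,1]$ of length
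$2^{-s}$ that contains $y$, and put $\mu=\|\phi_C\|_Y$. To obtain
Equation~\eqref{eq:relative}, it suffices to prove
$|\phi_C(y)-\psi(y)|\le2^{-s}\mu$. Recall that $2^{-d}\le2^{-s-12}\mu$ by
Equation~\eqref{eq:cell}.

Suppose first that $J$ is not regular. Some root $\zeta$ satisfies
$|c-\zeta|<4Q|J|$, hence $|y-\zeta|\le5Q2^{-h}$. Applying (T4) on $Y$, we get
\[
  |f(y)|\le\bigl(\exp(10Q^32^{s-h})-1\bigr)\|f\|_Y
  \le2^{-s-3}\|f\|_Y\le2^{-s-2}\mu .
\]
Thus $|\phi_C(y)|\le2^{-s}\mu$.

Suppose now that $J$ is regular. Then $|f/f(c)-1|\le\ee^{1/4}-1<0.3$ on $J$. Every
root is at distance at least $2^{-h}$ from $c$. So $O(s)$ significant bits of each
root give $f(c)$, as a floating-point product, with any prescribed relative error
$2^{-O(s)}$. This certifies either $|f(c)|\le2^{5-d}$ or $|f(c)|\ge2^{4-d}$. In the
first case we set $\psi=0$, which is valid since
$|\phi_C(y)|\le2^{6-d}\le2^{-s}\mu$.

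In the second case we expand the product in Equation~\eqref{eq:product} modulo
$v^{s+6}$, along a balanced tree and with $O(s)$ bits. Every subproduct has norm
$\|\cdot\|_1$ at most $\ee^{1/2}$. Hence the rounding errors are amplified by a
factor $O(Q)$ only, and the truncation error for $|v|\le\frac12$ is below
$2^{-s-5}$. After multiplication by $f(c)$, we get $\tilde f$ such that
$\|f-\tilde f\|_J\le2^{-s-4}|f(c)|$. We set $\psi=\re\tilde f$. Since $\phi_C$ is
real, $|\im f(c)|\le2^{-d}\le|f(c)|/16$. It follows that
\[
  |\psi(y)-\re f(c)|\le0.4\,|f(c)|<|\re f(c)|,
\]
so $\psi$ has no zero on $J$. Moreover
$|\phi_C(y)|\ge0.7\,|f(c)|-2^{-d}\ge|f(c)|/2$, and therefore
\[
  |\phi_C(y)-\psi(y)|\le2^{-d}+2^{-s-3}|\phi_C(y)|\le2^{-s}\mu .
\]
The bound on the exponent follows from $2^{4-d}\le|f(c)|\le2^{\tau+1}$.

Each visited interval costs $\Ot(Qs)=\Ot(ms^2)$ bit operations. The cell thus
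yields $\Ot(ms^2)$ pieces at a cost of $\Ot(m^2s^4)$. We sum over the cells with
Lemma~\ref{lem:cells}. \qed
\end{proof}

\subsection{Enclosure of the range}

The radius of $p(I)$ can be much smaller than $\|p\|_I$. We therefore approximate
the derivative and integrate it. In the next statement, a floating-point number
has an $O(\ell)$-bit mantissa and an $O(\log(2n\ell))$-bit exponent.

\begin{theorem}\label{thm:main}
Let $p$ be given by Equation~\eqref{eq:p}, with integers $|a_k|\le2^\tau$ and
$1\le\tau\le n$. Let $\ell\ge1$ be an integer. A deterministic algorithm builds, in
$\Ot(n\tau\ell^4)$ bit operations, a data structure with the following property.
Given $I=\Ball(a,r)\subset[-1,1]$ with $a,r\in2^{-\ell}\mathbb Z$ and $r>0$, it
returns in $\Ot(\ell^2)$ bit operations three floating-point numbers $u$, $e$, $v$
such that
\[
  p(I)\subset\Ball(p(a)+u,\,e),\qquad
  e\le(1+2^{-\ell})\rad p(I),\qquad
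  |v-p(a)|\le2^{-\ell}\|p\|_I .
\]
\end{theorem}

\begin{proof}
If $p$ is constant, we return $u=e=0$ and a rounding of $a_0$. Assume that it is
not.

\emph{Preprocessing.} Let $\phi(t)=p(\cos2\pi t)=\sum_ka_k\cos2\pi kt$. Both
$2\phi$ and $\phi'/\pi$ are real, nonzero and of the form~\eqref{eq:phi}, with
$\tau+O(\log(2n))$ in place of $\tau$. We apply
Proposition~\ref{prop:piecewise} to them with
\[
  s=2\ell+2\lceil\log n\rceil+12,
\]
and obtain $\psi_0$ and $\psi_1$ respectively. Let $\Psi$ be a primitive of
$\pi\psi_1$. It is continuous, and monotone on each piece.

The \emph{summary} of an interval $[t_0,t_1]$ is the triple $(D,\mu^-,\mu^+)$ made
of the value at $t_1$, the minimum and the maximum of $\Psi-\Psi(t_0)$ on this
interval. For a subinterval of a piece it is $(D,\min(0,D),\max(0,D))$. In that
case $D/\pi$ is the integral of a polynomial of degree $O(s)$ between $O(s)$-bit
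points, and binary splitting gives it exactly in $\Ot(s^2)$ bit operations. The
summaries of two consecutive intervals combine into
\begin{equation}\label{eq:combine}
  \bigl(D_1+D_2,\ \min(\mu_1^-,D_1+\mu_2^-),\ \max(\mu_1^+,D_1+\mu_2^+)\bigr).
\end{equation}
We build a balanced binary tree over the pieces of $\psi_1$. Each node stores the
summary of the union of its pieces, computed by Equation~\eqref{eq:combine} with
$O(s)$-bit mantissas. The tree costs $\Ot(ns^4)$, so the whole preprocessing costs
$\Ot(n\tau\ell^4)$.

\emph{Bounds near the interval.} Let $\rho=\rad p(I)>0$. Let
$\Theta\subset[0,\frac12]$ be the interval that $t\mapsto\cos2\pi t$ maps onto $I$.
Markov's inequality, applied to $p$ minus the midpoint of $p(I)$, gives
$\|p'\|_I\le n^22^\ell\rho$. If $t$ is within $2^{1-s}$ of $\Theta$, then
$\cos2\pi t$ is within $4\pi2^{-s}\le r/n^2$ of $I$. By (T4), applied to $p$ and
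to $p'$,
\[
  |\phi(t)|\le3\|p\|_I
  \qquad\text{and}\qquad
  |\phi'(t)|\le\Lambda,\quad\text{where }\Lambda=20n^22^\ell\rho .
\]
For $t\in[0,1]$ within $2^{-s}$ of $\Theta$, Equation~\eqref{eq:relative} now gives
\begin{equation}\label{eq:near}
  |\phi(t)-\psi_0(t)/2|\le3\cdot2^{-s}\|p\|_I
  \qquad\text{and}\qquad
  |\phi'(t)-\pi\psi_1(t)|\le2^{-s}\Lambda .
\end{equation}

\emph{Query.} We compute $O(s)$-bit numbers $\alpha\le\gamma\le\beta$ in $[0,1]$
that are within $2^{-s}$ of the points of $\Theta$ corresponding to $a+r$, $a$ and
$a-r$. The extrema of $\Psi-\Psi(\gamma)$ on $[\alpha,\beta]$ are within
$3\cdot2^{-s}\Lambda$ of the extrema of $p-p(a)$ on $I$. Indeed, replacing $\Psi$
by $\phi$, moving the endpoints and moving $\gamma$ each change them by at most
$2^{-s}\Lambda$.

These extrema are obtained from the summaries of $[\alpha,\beta]$ and
$[\alpha,\gamma]$. Each of these two intervals is the union of at most two parts
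of pieces and of $O(\log(ns))$ nodes of the tree. So the query costs $\Ot(s^2)$.

Every number involved, including in the precomputation of the nodes used,
approximates a difference of two values of $\Psi$ on $[\alpha,\beta]$. Such a
difference has modulus at most $2\Lambda$. In Equation~\eqref{eq:combine}, the error
of the result is at most the sum of the errors of the two triples and of one
rounding. There are $\Ot(ns^2)$ pieces, so $O(s)$-bit mantissas keep the total
rounding error below $2^{-s}\Lambda$.

We thus know both extrema of $p-p(a)$ on $I$ within
$4\cdot2^{-s}\Lambda\le2^{-\ell-5}\rho$. Let $u$ and $e_0$ be their half-sum and
half-difference, rounded to $O(\ell)$ bits, and let $\varepsilon=2^{-\ell-4}$. The
exact half-sum has modulus at most $\rho$. Hence $p(a)+u$ is within
$\varepsilon\rho$ of the midpoint of $p(I)$, and $|e_0-\rho|\le\varepsilon\rho$. The
number $e=(1+4\varepsilon)e_0$ satisfies
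\[
  (1+\varepsilon)\rho\le e\le(1+6\varepsilon)\rho,
\]
which proves the first two assertions.

Finally, let $v$ be $\psi_0(\gamma)/2$ rounded to $O(\ell)$ bits. By
Equation~\eqref{eq:near}, its error before rounding is at most
$3\cdot2^{-s}\|p\|_I+2^{-s}\Lambda$. This is at most $2^{-\ell-1}\|p\|_I$ because
$\rho\le\|p\|_I$. \qed
\end{proof}

The center of the enclosure can be made explicit in two ways.

\begin{corollary}\label{cor:ball}
With the assumptions and the data structure of Theorem~\ref{thm:main}, we can
compute either of the following balls containing $p(I)$:
\begin{enumerate}
\item a ball with dyadic center and radius at most $(1+2^{-\ell})\rad p(I)$, in
$\Ot(n(\tau+\ell)+\ell^2)$ bit operations;
\item a ball with floating-point center and radius at most
$\rad p(I)+O(2^{-\ell})\|p\|_I$, in $\Ot(\ell^2)$ bit operations.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first ball we compute $p(a)$ exactly. Equation~\eqref{eq:clenshaw} is a
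composition of $n$ affine maps of the plane. The composition of $k$ consecutive
maps has entries of $O(k\ell+\tau)$ bits, so a balanced tree costs
$\Ot(n(\tau+\ell))$.

For the second ball, note that
$\|p\|_I\le|p(a)|+2e\le|v|+\frac12\|p\|_I+2e$. Hence
$|v-p(a)|\le2^{1-\ell}(|v|+2e)$. We return
$\Ball\bigl(v+u,\ e+2^{1-\ell}(|v|+2e)\bigr)$, rounded outward. \qed
\end{proof}

\section{Application to root finding}
\label{sec:roots}

The solver of Ledoux and Moroz~\cite{LM} subdivides $[-1,1]$ until, on each
interval, $p$ has constant sign or is monotone. They measure running times close
to $n^{1.67}$ on random inputs, and they prove no complexity bound. In the
monomial basis, the algorithm of~\cite{Mor} isolates all the complex roots in time
quasi-linear in $n$ times the sum of $\tau$ and the logarithm of a condition
number; see also~\cite{IM}. The bound below involves the distances between the
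roots near $[-1,1]$ instead. It is quasi-linear in $n\tau$ whenever these distances
are at least $n^{-O(1)}$, however small $|p'|$ is at the roots. When two roots are
extremely close, the bound of~\cite{Mor} can be the better one.

We say that an interval $I$ \emph{passes for $p$} if the numbers returned by
Theorem~\ref{thm:main} satisfy $|v|>3e$.

\begin{lemma}\label{lem:test}
Let $\ell\ge4$. If $I$ passes for $p$, then $p$ has no zero on $I$ and has the sign
of $v$ there. Conversely, $I$ passes for $p$ if
$\|p-\lambda\|_I\le|\lambda|/8$ for some complex number $\lambda\ne0$.
\end{lemma}

\begin{proof}
If $p$ vanishes somewhere on $I$, then $\|p\|_I\le2e$ and $|v|\le3e$. If $v$ and
$p(a)$ have opposite signs, then $|v|+|p(a)|\le2^{-\ell}(|p(a)|+2e)$, so $|v|\le e$.
This proves the first assertion. Under the hypothesis of the second,
$|v|\ge(\frac78-\frac1{16}\cdot\frac98)|\lambda|>0.8\,|\lambda|$, whereas
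$3e\le3\cdot\frac{17}{16}\cdot\frac18|\lambda|<0.4\,|\lambda|$. \qed
\end{proof}

\begin{algorithm}[t]
\caption{Root isolation with nearly optimal enclosures}
\label{alg:roots}
\begin{algorithmic}
\Require the integer Chebyshev coefficients of a nonconstant polynomial $p$
\Ensure isolating intervals for the roots of $p$ in $[-1,1]$
\Function{Isolate}{$(a_0,\dots,a_n)$}
  \For{$\ell$ in $4,8,16,\dots$}
    \State build the data structures of Theorem~\ref{thm:main} for $p$ and $p'$
    \State $\mathit{Todo}\gets[\Ball(0,1)]$, \quad $\mathit{Undecided}\gets[\,]$
    \While{$\mathit{Todo}$ is not empty}
      \State remove an interval $I$ from $\mathit{Todo}$
      \If{$I$ passes for $p$}
        \State record the sign of $p$ on $I$
      \ElsIf{the radius of $I$ is larger than $2^{-\ell}$}
        \State add the two halves of $I$ to $\mathit{Todo}$
      \Else
        \State add $I$ to $\mathit{Undecided}$
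      \EndIf
    \EndWhile
    \If{every interval of $\mathit{Undecided}$ passes for $p'$}
      \State merge the adjacent intervals of $\mathit{Undecided}$
      \State \Return the merged intervals $[\alpha,\beta]$ with
      $p(\alpha)p(\beta)\le0$
    \EndIf
  \EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:roots}
Let $p$ be nonconstant and as in Theorem~\ref{thm:main}. Let $0<\delta\le\frac12$ be
such that every disk of radius $\delta$ centered on $[-1,1]$ contains at most one
complex root of $p$, counted with multiplicity. Without knowing $\delta$,
Algorithm~\ref{alg:roots} isolates the roots of $p$ in $[-1,1]$ in
$\Ot(n\tau\log^4(1/\delta))$ bit operations.
\end{theorem}

\begin{proof}
The Chebyshev coefficients of $p'$ are integers of $\tau+O(\log(2n))$ bits, obtained
from partial sums of the $ka_k$. After multiplying the degree bound $n$ by a
constant if necessary, Theorem~\ref{thm:main} applies to $p'$ too.

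Suppose that the algorithm returns. By Lemma~\ref{lem:test}, every root in $[-1,1]$
lies in a merged interval, and $p$ is strictly monotone on each merged interval.
Such an interval $[\alpha,\beta]$ contains a root exactly when
$p(\alpha)p(\beta)\le0$. These signs are available: an endpoint either belongs to an
interval whose sign was recorded, or is $\pm1$, where
$p(\pm1)=\sum_k(\pm1)^ka_k$. So the output is correct.

By Equation~\eqref{eq:product} and Lemma~\ref{lem:test}, an interval with
$\sigma_p(I)\le\frac18$ passes for $p$. By Lemma~\ref{lem:count}, a round therefore
makes $O(\ell n\log(2n))$ queries. It costs $\Ot(n\tau\ell^4)$ bit operations,
including the preprocessing.

It remains to bound $\ell$. Let $I=\Ball(a,r)$ be undecided, so that $r=2^{-\ell}$.
As $\sigma_p(I)>\frac18$, some root $\zeta_1$ satisfies $|a-\zeta_1|<16nr$. Assume
that $n^2r/\delta$ is below a small enough absolute constant. Then all the other
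roots $\zeta_k$ are at distance at least $\delta/2$ from $I$. Write
$p(x)=(x-\zeta_1)q(x)$. For $x\in I$,
\[
  p'(x)=q(x)\Bigl(1+\sum_{k\ge2}\frac{x-\zeta_1}{x-\zeta_k}\Bigr)
  =q(a)\bigl(1+O(n^2r/\delta)\bigr).
\]
By Lemma~\ref{lem:test} with $\lambda=q(a)$, the interval $I$ passes for $p'$. Hence
the algorithm stops with $\ell=O(\log(n/\delta))$. Since $\ell$ doubles at each
round, the bound for the last round dominates the total cost. \qed
\end{proof}

\end{document}
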